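# Sparse Linear-Quadratic Games Whose Bounded-Cost Linear Approximate Equilibria Are All Dense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse feedback policies save sensing and communication, and Liu et al. proposed a regularized dynamic program that seeks them in linear-quadratic (LQ) games. Their analysis bounds the distance to equilibrium but leaves open how many inter-agent links can be removed. We show that, under the assumptions of that analysis, the answer can be almost none. We construct $N$-player LQ games on graphs of bounded degree. The players form a bounded number of teams, each sharing a network-wide cost, and the Riccati recursion has a fixed point that is locally exponentially stable uniformly in $N$. Consider any linear state-feedback profile with value matrices bounded by $M\ge2$ and average regret at most $\varepsilon$ from every stage. Away from the two ends of the horizon, it omits at most $M^C\varepsilon N^2$ of the $N(N-1)$ possible links, where $C$ is independent of $N$. For fixed, sufficiently large $M$ and $N\to\infty$, the order $\varepsilon N^2$ is optimal. If all players adopt the cost of one team, $O_\varepsilon(N)$ links suffice.

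## I. Introduction

At a feedback Nash equilibrium, each agent may have to observe every other agent. Liu et al. [1] reduce this burden by adding a group Lasso penalty to each step of dynamic programming. They assume that the stagewise equilibrium equations are invertible and that the Riccati recursion has a locally asymptotically stable fixed point. They then prove that small penalties keep the recursion near that point. Can this guarantee be strengthened so that the policies are also sparse?

Games with dense cost matrices are an obvious obstacle, so the question is of interest when the data are sparse and well conditioned. For cooperating agents the answer is then positive [7]. A negative answer for games requires more than one dense equilibrium. A game can have many equilibria, and an approximate equilibrium need not be close to an exact one. It may also vary in time and place its links anywhere.

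We give a negative answer that covers all these possibilities. It concerns linear state feedback with bounded costs, in games where teams of players share network-wide costs. First, we construct games with sparse data that satisfy both assumptions of [1] uniformly in $N$. In these games, such a profile with regret $\varepsilon$ omits only an $O(\varepsilon)$ fraction of all links, except near the ends of the horizon (Theorem 1). This holds even if all players' costs agree to within one percent. Second, we show that an $\Omega(\varepsilon)$ fraction can always be omitted in large, uniformly conditioned, infinite-horizon games (Theorem 2). Third, we show that giving all players in our example the same cost reduces the requirement to $\mathrm{poly}(1/\varepsilon)$ links per player (Proposition 1).

## II. Related Works

### A. Sparse and Local Feedback

Sparsity-promoting designs exist for regulators [3], for games [1], [4], and for estimation within games [5]. For networked regulators, optimal gains decay with graph distance [6], [7]. Shin et al. [7] deduce that truncated gains are nearly optimal on graphs of subexponential growth.

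For network games, locality is known under additional structure. Examples include explicit models on transitive graphs [8] and closed-loop LQ games with short horizons or special directed interactions [9]. Recent work gives local approximations for open-loop and distributed equilibria under monotonicity conditions [10], and approximate equilibria assembled from truncated local games [11].

These are positive results. We know of no earlier superlinear lower bound on the number of links that applies to all bounded-cost linear approximate equilibria of a game with sparse, uniformly conditioned data.

### B. Expanders and Arithmetic in Games

Aharonov et al. [12] used quantum expanders to test a maximally entangled state of any dimension with constant resources. We borrow their idea to single out one dense matrix with a bounded number of sparse operations. Quantum expanders made of Clifford operations are known [13], [14]. We derive the version we need from [15] and claim no novelty for it. Making players carry out arithmetic is familiar from the complexity theory of finite games [16]. Our contribution is a robust implementation of matrix arithmetic in convex LQ games, together with a recursion that excludes sparse approximate solutions.

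## III. Preliminaries

**Definition 1.** An *LQ game* has dynamics $x_{t+1}=Ax_t+Bu_t$, with $B=[B^1\cdots B^N]$, at stages $1\le t\le T\le\infty$. Player $i$ owns $x^i\in\mathbb R^{m^i}$ and $u^i\in\mathbb R^{n^i}$, and pays
$$\tfrac12\Big(x^\top Q^ix+\sum_j u^{j\top}R^{ij}u^j\Big)$$
per stage. Here $Q^i,R^{ii}\succ0$ and $R^{ij}\succeq0$. If $T<\infty$, there are terminal cost matrices $Z^i_{T+1}\succeq0$. The *interaction graph* joins $j$ and $k$ if block $(j,k)$ of $A$, $B$, or any $Q^i$ is nonzero. A *team* is a group of players with a common stage cost.

**Notation.** We write $\|\cdot\|$ for the operator norm and $\operatorname{sym}W=W+W^\top$. For matrices, $|W|=\|W\|_F/\sqrt N$. Thus $|UWV|\le\|U\|\,|W|\,\|V\|$. The letter $C$ denotes constants that depend only on the parameter $\kappa$ of Theorem 1 and may change from line to line.

A *profile* is a sequence of policies $u_t=-P_tx_t$. A *link* of $P_t$ is a pair $i\ne j$ for which the block from $x^j$ to $u^i$ is nonzero. Player $i$'s cost from state $x$ at stage $t$ is $\frac12x^\top Z_t^ix$, where
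$$Z_t^i=Q^i+\sum_jP_t^{j\top}R^{ij}P_t^j+F_t^\top Z_{t+1}^iF_t,\qquad F_t=A-BP_t.\tag{1}$$
The *residual* $E_t$ has row blocks
$$E_t^i=R^{ii}P_t^i-B^{i\top}Z^i_{t+1}F_t.\tag{2}$$
It has the form $E_t=S_tP_t-Y_t$, with $S_t,Y_t$ determined by $Z_{t+1}$. Solving $E_t=0$ and applying (1) gives the Riccati recursion [2]. The two assumptions of [1] are that $S_t$ is invertible and that this recursion has a locally asymptotically stable fixed point.

If player $i$ adds $v$ to its control at stage $t$ only, its cost changes by
$$-v^\top E_t^ix+\tfrac12v^\top S_t^{ii}v,\qquad S_t^{ii}=R^{ii}+B^{i\top}Z^i_{t+1}B^i.\tag{3}$$

**Definition 2.** The *regret* of player $i$ at stage $t$ is the largest cost reduction it can obtain by deviating alone from that stage on, averaged over $x_t\sim\mathcal N(0,I)$. A profile is an *$(\varepsilon,M)$-equilibrium* if all $Z_t^i\preceq MI$ and, at every stage, the mean of the $N$ regrets is at most $\varepsilon$.

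## IV. Approach

Section IV-A gives a matrix recursion with sparse coefficients whose long, bounded approximate orbits are dense. Section IV-B embeds it in a game, and Section IV-C states the lower bound. Proofs are in the Appendix.

### A. A Recursion That Forces a Hadamard Matrix

Let $N=2^d$ with $d\ge8$, and index coordinates by $\mathbb F_2^d$. The Hadamard matrix $H_{yy'}=N^{-1/2}(-1)^{y\cdot y'}$ is symmetric and orthogonal. Orthogonality between matrices refers to the trace inner product.

**Lemma 1.** *There is a convex combination $\mathcal E(U)=\sum_j\alpha_j\Omega_j'U\Omega_j^\top$, with a number of terms bounded independently of $N$ and with signed permutation matrices $\Omega_j,\Omega_j'$, such that $\mathcal E(H)=H$ and $|\mathcal E(U)|\le|U|/8$ for all $U\perp H$.*

Let $\psi(U)=\frac12(3U-UU^\top U)$ be the Newton–Schulz map [17], and define
$$\Phi(U,V)=\Big(\mathcal E(\psi(U)),\;V^\top V+4(I-U^\top U)^2\Big).\tag{4}$$
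The first component pulls $U$ toward multiples of $H$, but it admits the sparse solution $U=0$. The second component excludes this solution, just as the scalar map $v\mapsto v^2+4$ has no bounded orbit. The pair $(H,0)$ is a fixed point.

**Lemma 2.** *Let $\mu\ge2$ and $n\ge1$. Suppose $U_k,V_k$, for $0\le k\le2n$, have operator norms at most $\mu$. Suppose also that, for $k<2n$, both components of $(U_k,V_k)-\Phi(U_{k+1},V_{k+1})$ have $|\cdot|\le\delta$. Then there is a scalar $\zeta$ with $\zeta^2\ge\frac12$ and*
$$|U_n-\zeta H|\le10\mu^2(\delta+2^{-n}\mu).$$

### B. Embedding the Recursion in a Game

#### 1) State

The state has eleven blocks in $\mathbb R^N$, arranged in chains:
$$p_3\to p_2\to p_1\to p_0,\qquad q_2\to q_1\to q_0,\qquad z_2\to z_1\to z_0,\qquad\omega_0.$$
The subscript is the *level* of a block, and $s^+$ is the successor of $s$. The *actuated* blocks are $p=p_3$, $q=q_2$, $z=z_2$ and $\omega=\omega_0$.

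Let $e_s$ be the $11N\times N$ inclusion of block $s$. Set $Ae_s=e_{s^+}$, with $Ae_s=0$ at level $0$. Put $D=[e_p\;e_q\;e_z\;e_\omega]$, and write $o_r=D^\top e_r$ for actuated $r$. Then $A^4=0$ and $D^\top A=0$.

#### 2) Circuit

A *wire* $a$ holds an $N\times N$ matrix $X^a$. It has a *type* $(r(a),c(a))$, and will represent a gain from state block $c(a)$ to the control of block $r(a)$. A *circuit* is a map
$$\mathcal G(X)^a=\Gamma^a+\sum_{b,b'}w^a_{bb'}X^{b\top}X^{b'}\tag{5}$$
with fixed matrices $\Gamma^a$ and scalar weights. Nonzero weights are allowed only as follows.

| Kind of $a$ | Type of $a$ | Type of input $b$ | Type of input $b'$ |
|---|---|---|---|
| constant | $(\omega,p_1)$, $(\omega,q_1)$, $(\omega,z_1)$ | none | none |
| linear | $(q,z)$ | $(z,q)$ or $(p,q)$ | $(\omega,z_1)$ |
| linear | $(z,q)$ | $(q,z)$ | $(\omega,q_1)$ |
| linear | $(z,p_2)$ | $(q,z)$ | $(\omega,p_1)$ |
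| linear | $(z,z)$ | $(q,z)$ | $(\omega,z_1)$ |
| linear | $(p,q)$ | $(z,p)$ | $(\omega,q_1)$ |
| product | $(z,p)$ | $(q,z)$ | $(z,p_2)$ |

In every case $c(b)=r(a)$ and $c(b')=c(a)^+$.

**Lemma 3.** *There is a circuit with boundedly many wires and bounded weights, with each $\Gamma^a$ zero or a signed permutation matrix, that has the following properties. Its wires form two sides of equal size, and each wire takes inputs only from the other side. Each side has two distinguished wires $U,V$ and exactly one wire of type $(z,z)$. A bounded number of steps of $X_t=\mathcal G(X_{t+1})$ imply that:*

1. *$(U_t,V_t)=\Phi(U_{t+48},V_{t+48})$ on each side;*
2. *each $(z,z)$ wire at stage $t$ holds $U_{t+1}^\top$ from the other side;*
3. *each $X_t^a$ is a fixed polynomial in the pairs $(U,V)$ at stages $t,\dots,t+48$ and their transposes.*

*Moreover, $\mathcal G$ has a fixed point $X^*$ at which both pairs equal $(H,0)$.*

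#### 3) Players and costs

There is one team for each vector $\sigma=(\sigma_a)$ that has entries $\pm1$ on one side of the circuit and $0$ on the other. The number $K$ of teams is a bounded power of two. We write $\mathbb E_\sigma$ for the average over teams. Team $\sigma$ controls $u^\sigma=(u^\sigma_p,u^\sigma_q,u^\sigma_z,u^\sigma_\omega)\in\mathbb R^{4N}$, and
$$x_{t+1}=Ax_t+\theta^{-1}D\sum_\sigma u_t^\sigma.\tag{6}$$
Its stage cost is
$$\tfrac12\big(\|x\|^2+\|u\|^2\big)+\theta\sum_a\sigma_a\ell^a(x,u),\tag{7}$$
where
$$\ell^a=\langle x_{r(a)},\Gamma^ax_{c(a)^+}\rangle+2\sum_{b,b'}w^a_{bb'}\,\mathbb E_{\sigma'}\Big[\sigma'_b\sigma'_{b'}\big\langle u^{\sigma'}_{r(b)},u^{\sigma'}_{r(b')}\big\rangle\Big].$$
Given $\kappa\in(0,\frac12]$, fix $\theta>0$, independent of $N$, such that $\theta\sum_a|\ell^a|\le\frac\kappa2(\|x\|^2+\|u\|^2)$.

For $N\ge K$, divide the $N$ coordinate indices into cells of size $K$. Player $i$ owns coordinate $i$ of every state block. Each cell contains one player from each team $\sigma$, and that player chooses the $4K$ coordinates of $u^\sigma$ indexed by the cell.

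Every product of controls in (7) involves a single player, so this is a game in the sense of Definition 1. The terms $\sigma_a\ell^a$ involve only controls of teams from the opposite side. Hence $R^{ii}=I$.

#### 4) Simulation

At equilibrium the teams' controls will cancel in (6), while the differences between their gains carry out (5). Call a tuple $(Z^i)$ *team-wise* if teammates have the same matrix. Let $\mathcal V$ be the space of symmetric team-wise tuples of the form
$$Z^\sigma=Z^0+\theta\sum_a\sigma_aZ^a.$$
The coefficients $Z^0,Z^a$ are unique. Since (7) is affine in $\sigma$, the recursion (1) preserves $\mathcal V$ for every profile.

**Lemma 4.** *There is $L\le C$ with the following property. Suppose (1) holds at stages $t,\dots,t+L$, all tuples involved belong to $\mathcal V$ and satisfy $0\preceq Z^i\preceq MI$ with $M\ge2$, and all residuals at these stages have $|E|\le\delta$. Define $X_k^a=e_{r(a)}^\top Z_{k+1}^aF_ke_{c(a)}$. Then each of*
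$$F_t-A,\qquad P_t^\sigma-\sum_a\sigma_ao_{r(a)}X_t^ae_{c(a)}^\top,\qquad X_t^a-\mathcal G(X_{t+1})^a$$
*has $|\cdot|\le M^C\delta$.*

Lemma 4 does not assume that the profile is near any particular equilibrium. This allows the lower bound to cover all of them.

### C. Density of Approximate Equilibria

**Theorem 1.** *Fix $\kappa\in(0,\frac12]$. There is $C=C(\kappa)$ such that, for every power of two $N\ge C$, the game (6)–(7) has the following properties.*

**(a) Sparse data.** *The dimensions $m^i,n^i$, the norms of $A$ and $B$, the number of teams, and the degree of the interaction graph are at most $C$. Also $A^4=0$. Every stage cost lies between $1-\kappa$ and $1+\kappa$ times $\frac12(\|x\|^2+\|u\|^2)$.*

**(b) Regular Riccati recursion.** *If $Z_{t+1}$ is team-wise and $0\preceq Z^i_{t+1}\preceq MI$ with $M\ge2$, then $\|S_t^{-1}\|\le CM$. The recursion has a locally asymptotically stable fixed point $Z^*$, whose gain $P^*$ is a $(0,C)$-equilibrium for $T=\infty$. From any team-wise terminal condition with $\max_i\|Z^i_{T+1}-Z^{i*}\|_F\le1/C$, it satisfies*
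$$\max_i\|Z_t^i-Z^{i*}\|_F\le Ce^{-(T-t)/C}.$$

**(c) Lower bound.** *Let $T\le\infty$, with any terminal costs, and let $M\ge2$ and $0<\varepsilon\le1$. Put $\tau=CM\log(M/\varepsilon)$. In every $(\varepsilon,M)$-equilibrium and at every stage $\tau\le t\le T-\tau$, the policy $P_t$ has at least*
$$N(N-1)-M^C\varepsilon N^2$$
*links.*

Letting $\varepsilon\to0$ for a stationary profile gives the following.

**Corollary 1.** *For $T=\infty$, every stationary linear feedback Nash equilibrium of this game with finite costs has all $N(N-1)$ links.*

**Remark 1.** The proof of (c) uses regret only to obtain $\|E_t\|_F^2\le M^C\varepsilon N$. The conclusion therefore also holds if the least-squares term $\frac12\|S_tP_t-Y_t\|_F^2$ in the group Lasso problem of [1] is at most $\varepsilon N$ at every stage. Thus no choice of penalty weights, and no other algorithm, can produce linear policies for these games that are sparse at an interior stage while keeping values bounded and residuals small.

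**Remark 2.** Bounded-cost exact equilibria exist for $T=\infty$, where all the data are sparse. They also exist for every finite horizon with terminal cost near $Z^*$, which is the setting of the convergence theorem in [1]. We do not assert their existence for other terminal costs.

## V. Matching Upper Bounds

Let $T=\infty$. Call a game with a stationary gain $P^*$ of zero residual *$\Lambda$-regular* if $Q^i,R^{ii}\succeq I/\Lambda$ and all of
$$m^i,\;n^i,\;\|A\|,\;\|B\|,\;\|Q^i\|,\;\|R^{ij}\|,\;\|P^*\|,\;\|Z^{i*}\|$$
are at most $\Lambda$. No sparsity is assumed.

**Lemma 5.** *There is $C_\Lambda$ such that, in a $\Lambda$-regular game, every stationary $P$ with $\eta=\|P-P^*\|\le1/C_\Lambda$ is a $(C_\Lambda\eta^2,2\Lambda)$-equilibrium.*

**Theorem 2.** *There is $\nu_\Lambda>0$ such that, for $0<\varepsilon\le1$ and $N\ge N_0(\Lambda,\varepsilon)$, every $\Lambda$-regular game has a stationary $(\varepsilon,2\Lambda)$-equilibrium that omits at least $\nu_\Lambda\varepsilon N^2$ links.*

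The games of Theorem 1 are $\Lambda$-regular for a fixed $\Lambda$. For that $\Lambda$, with $M=2\Lambda$ and $N\to\infty$, the fraction of links that can be removed in the worst case is therefore $\Theta(\varepsilon)$.

**Proposition 1.** *In the infinite-horizon game of Theorem 1, replace every player's cost by that of one fixed team. For $0<\varepsilon\le1$, the resulting game has a stationary $(\varepsilon,C)$-equilibrium with at most $C\varepsilon^{-C}$ links per player.*

## VI. Conclusion

Sparse data and a well-conditioned, stable Riccati recursion do not ensure sparse approximate equilibria among linear policies of bounded cost. A small disagreement between teams can raise the required number of links from $O_\varepsilon(N)$ to $(1-O(\varepsilon))N^2$.

The constants in the construction, including the number of teams, are large and unoptimized. Our proof does not cover nonlinear policies or policies with memory. It also does not cover two teams, lattice interaction graphs, or games in which each player's cost involves only its own neighbors.

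## Appendix

### Proof of Lemma 1

Let $\mathsf X_v$ be the permutation matrix of $y\mapsto y+v$, and let $\mathsf Z_v$ be diagonal with entries $(-1)^{v\cdot y}$. For $g\in\mathrm{SL}_d(\mathbb F_2)$, let $\mathsf P_g$ be the permutation matrix of $y\mapsto gy$. Direct calculation gives
$$H\mathsf X_vH=\mathsf Z_v,\qquad H\mathsf P_gH=\mathsf P_{g^{-\top}},\qquad\mathsf P_g\mathsf X_v\mathsf Z_{v'}\mathsf P_g^\top=\mathsf X_{gv}\mathsf Z_{g^{-\top}v'}.$$
The $N^2$ matrices $\mathsf X_v\mathsf Z_{v'}$ form an orthonormal basis for $|\cdot|$.

Let $\mathcal A$ be the average of conjugation by $\mathsf P_g$ over the group. It projects onto the matrices whose coefficients in this basis are constant on each orbit of pairs $(v,v')$.

Let $\mathcal B$ be the average of conjugation by $\mathsf X_y\mathsf Z_{y'}$ over $y,y'$ supported on the first eight coordinates. Such a conjugation multiplies $\mathsf X_v\mathsf Z_{v'}$ by $(-1)^{y\cdot v'+y'\cdot v}$. So $\mathcal B$ keeps exactly those basis elements for which $v,v'$ vanish on these coordinates.

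On any orbit other than $\{(0,0)\}$, at least one of $v,v'$ is uniformly distributed over the nonzero vectors. Thus $\mathcal B$ keeps at most a fraction $2^{-8}$ of that orbit, and
$$|\mathcal B\mathcal AW|\le|W|/16\qquad\text{for }W\perp I.$$

By Kassabov's theorem [15, Theorem 1 and §4], the groups $\mathrm{SL}_d(\mathbb F_2)$, $d\ge3$, have generating sets of bounded size whose Cayley graphs have a uniform spectral gap. A fixed power of the lazy random walk is therefore within $1/16$ of the group average in every orthogonal representation. Let $\mathcal A'$ be this power, acting by conjugation.

Then $\mathcal B\mathcal A'$ fixes $I$ and has norm at most $1/8$ on $I^\perp$. It is a convex combination of boundedly many conjugations by matrices $\Omega_j=\mathsf X_y\mathsf Z_{y'}\mathsf P_g$. Set $\mathcal E(U)=H\,\mathcal B\mathcal A'(HU)$. The identities above show that $\Omega_j'=H\Omega_jH$ is a signed permutation matrix. ∎

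### Proof of Lemma 2

*Controlling the singular values.* Let $h(W)$ be the distance in $|\cdot|$ from $W$ to the operator-norm unit ball. In terms of singular values $s_j$,
$$h(W)^2=\frac1N\sum_j(s_j-1)_+^2.$$
The function $h$ is 1-Lipschitz and is monotone on positive semidefinite matrices. Also $h(V^\top V)\ge2h(V)$, since $s^2-1\ge2(s-1)$. The second component of (4) gives
$$\max\Big\{2h(V_{k+1}),\;h\big(4(I-U_{k+1}^\top U_{k+1})^2\big)\Big\}\le h(V_k)+\delta.$$
Hence $h(V_k)\le2^{-k}\mu+\delta$. Put $\eta=2(\delta+2^{-n}\mu)$. For $k\ge n$ we obtain $h(4(I-U_k^\top U_k)^2)\le\eta$.

The distance from a number $s\ge0$ to $[\sqrt{1/2},\sqrt{3/2}]$ is at most $(4(1-s^2)^2-1)_+$. Clipping the singular values of $U_k$ to this interval thus gives a matrix $\tilde U_k$ with $|U_k-\tilde U_k|\le\eta$, for $n\le k\le2n$.

*Contracting toward $H$.* On the operator-norm ball of radius $m$, the map $\psi$ is $\frac32(1+m^2)$-Lipschitz for $|\cdot|$. This constant is below $4$ for $m^2=\frac32$, and below $2\mu^2$ for $m=\mu$.

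Let $b_k$ be the distance from $U_k$ to the line $\mathbb RH$. The map $\psi$ preserves this line, and the projection of $\tilde U_k$ onto it has operator norm at most $\sqrt{3/2}$. Therefore
$$\operatorname{dist}(\psi(U_k),\mathbb RH)\le4(b_k+\eta)+2\mu^2\eta\le4b_k+3\mu^2\eta.$$
By Lemma 1, $b_k\le\frac12b_{k+1}+\frac12\mu^2\eta$ for $n\le k<2n$. Since $b_{2n}\le\mu$, we get $b_n\le2\mu^2\eta$.

Finally, $|U_n|\ge\sqrt{1/2}-\eta$. The coefficient of $H$ in $U_n$ therefore has magnitude at least $\sqrt{1/2}-3\mu^2\eta$. Changing it by at most $3\mu^2\eta$ gives $\zeta$ with $\zeta^2\ge\frac12$ and $|U_n-\zeta H|\le5\mu^2\eta$. ∎

### Proof of Lemma 3

Give all constant wires the value $I$. A wire of any type can hold a fixed matrix by having no inputs. Starting from a $(q,z)$ wire holding $X$, there are three routes to a new $(q,z)$ wire:

- Through $(z,q)$, we obtain $X$ in two steps. This route can also form linear combinations.
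- Through $(z,p)$ and $(p,q)$, with second product input $I$, we obtain $X^\top$ in three steps.
- Through $(z,p_2)$, $(z,p)$ and $(p,q)$, with first product input $I$, we obtain $X^\top$ in four steps.

Concatenating routes makes both $X$ and $X^\top$ available after exactly six steps, and also after exactly seven. Hence any two given matrices, transposed or not, can be placed on wires of types $(q,z)$ and $(z,p_2)$ at step seven. Their product appears at step eight and returns to a $(q,z)$ wire at step ten. Any linear combination of such products is available at step twelve.

Four such layers compute $\Phi$. They successively produce:

1. $U$, $U^\top U$ and $V^\top V$;
2. $\psi(U)$ and the second component of (4), which later layers copy;
3. the matrices $\Omega_j'\psi(U)$;
4. $\mathcal E(\psi(U))$.

Identify the two outputs of this acyclic circuit with its two inputs, and attach a $(z,z)$ wire to $U$. Evaluating the circuit at $(H,0)$ gives a fixed point. Finally, take two copies and let every wire draw its inputs from the opposite copy. Every path from an input to an output has even length $48$, so it ends on the side where it began. ∎

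### Proof of Lemma 4

Write $\approx$ for equality up to an error with $|\cdot|\le M^C\delta$. By (1) and $R^{ij}\succeq I/2$, we have $\|P\|^2\le2M$. All matrices below consequently have operator norm at most $M^C$, so approximate identities can be added and multiplied. Each step uses earlier steps at boundedly many later stages, and $L$ is chosen to cover them. We omit time indices where possible.

*Decomposition.* Define
$$P_t^0=\theta^{-1}D^\top Z^0_{t+1}F_t,\qquad P_t^a=D^\top Z^a_{t+1}F_t,\qquad\rho^a=o_{r(a)}^\top P^a.$$
Then $X^a=\rho^ae_{c(a)}$. From (2) and $\mathbb E_\sigma\sigma_a=0$,
$$P^\sigma\approx P^0+\sum_a\sigma_aP^a,\qquad F\approx A-K\theta^{-1}DP^0.\tag{8}$$

We have $\mathbb E_\sigma\sigma_a\sigma_{a'}=\frac12\mathbf 1_{a=a'}$, and odd moments vanish. For distinct $b,b'$ on the same side, $\mathbb E_\sigma\sigma_b\sigma_{b'}\sigma_a\sigma_{a'}$ equals $\frac12$ if $\{a,a'\}=\{b,b'\}$ and $0$ otherwise. Comparing coefficients in (1) now gives $Z_t^\bullet=W_t^\bullet+F_t^\top Z^\bullet_{t+1}F_t$ for $\bullet=0,a$, where
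$$W^0\approx I+KP^{0\top}P^0+\tfrac K2\sum_aP^{a\top}P^a,\tag{9}$$
$$W^a\approx\hat\Gamma^a+\sum_{b,b'}w^a_{bb'}\operatorname{sym}\Big(\rho^{b\top}\rho^{b'}+P^{b'\top}o_{r(b)}o_{r(b')}^\top P^b\Big).\tag{10}$$
Here $\hat\Gamma^a=\operatorname{sym}(e_{r(a)}\Gamma^ae_{c(a)^+}^\top)$.

Call a block $s$ *quiet* if $P^0e_s\approx0$. By (8), this implies $Fe_s\approx Ae_s$. Call $s$ *isolated* if $Z^0e_s\approx e_se_s^\top Z^0e_s$. Substituting (8) into the definition of $P^0$ gives
$$(I+K\theta^{-2}D^\top Z^0D)P^0\approx\theta^{-1}D^\top Z^0A.$$
Since $Z^0=\mathbb E_\sigma Z^\sigma\succeq0$, the matrix in parentheses has an inverse of norm at most one. Successor blocks are not actuated. Hence blocks of level $0$ are quiet, and **$s$ is quiet whenever $s^+$ is isolated**. We also have the exact identity
$$e_{s^+}^\top F=e_s^\top.\tag{11}$$

*Step 1: level 0.* For $s$ of level $0$, we have $Fe_s\approx0$ and thus $P^ae_s\approx0$. By (9)–(10),
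$$Z^0e_s\approx e_s,\qquad Z^ae_s\approx\hat\Gamma^ae_s.$$
In particular, $s$ is isolated. Taking $s=\omega$ yields
$$o_\omega^\top P^0\approx\theta^{-1}e_\omega^\top F\approx-K\theta^{-2}o_\omega^\top P^0,$$
so $e_\omega^\top F\approx0$. Using (11),
$$o_\omega^\top P^a\approx e_\omega^\top\hat\Gamma^aF=\begin{cases}\Gamma^ae_{c(a)}^\top&\text{if $a$ is constant},\\0&\text{otherwise}.\end{cases}\tag{12}$$
For a linear wire $a$, formula (10) therefore reduces to
$$W^a\approx\operatorname{sym}(G^ae_{c(a)^+}^\top),\qquad G^a=e_{r(a)}\Gamma^a+\sum_{b,b'}w^a_{bb'}\rho^{b\top}\Gamma^{b'}.\tag{13}$$

*Step 2: level 1.* A block $s$ of level $1$ is quiet by Step 1. Thus $P^ae_s\approx D^\top\hat\Gamma^ae_{s^+}$. This equals $o_\omega\Gamma^a$ if $c(a)=s$, and zero otherwise. By (9), (11) and (12),
$$Z^0e_s\approx e_s\Big(2I+\tfrac K2\sum_{c(a)=s}\Gamma^{a\top}\Gamma^a\Big),$$
so $s$ is isolated.

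Next, $Z^ae_s\approx W^ae_s+F^\top\hat\Gamma^ae_{s^+}\approx W^ae_s$, because $F^\top e_\omega\approx0$. Since $P^be_s\approx0$ for every nonconstant wire $b$, equations (10) and (13) give
$$Z^ae_s\approx\begin{cases}G^a&\text{if }c(a)^+=s,\\0&\text{otherwise}.\end{cases}\tag{14}$$
The first case occurs only for linear wires.

*Step 3: level 2.* A block $s$ of level $2$ is quiet by Step 2. By (14),
$$P_t^ae_s\approx\begin{cases}D^\top G^a_{t+1}&\text{if }c(a)=s,\\0&\text{otherwise}.\end{cases}\tag{15}$$

*Step 4: rows $q$ and $z$.* Let $r\in\{q,z\}$ and $c(a)\ne r$. The block $r$ is quiet, and $Z^ae_{r^+}\approx0$ by (14). Hence $Z^ae_r\approx W^ae_r$, and
$$o_r^\top P_t^a\approx e_r^\top W^a_{t+1}F_t.\tag{16}$$
If $a$ is linear, then (11) and (13) turn the right side into $(e_r^\top G^a_{t+1})e_{c(a)}^\top$. If also $r\ne r(a)$, this is approximately zero. Indeed, each first input $b$ has $c(b)=r(a)\ne r$, so $\rho^be_r\approx0$ by (15).

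Call a wire *clean* if $\rho^a\approx X^ae_{c(a)}^\top$. Constant wires are clean by (12). We have just shown that wires of types $(q,z)$, $(z,q)$ and $(z,p_2)$ are clean, and that $o_q^\top P^a\approx0$ for type $(z,p_2)$.

This last fact removes the second term inside $\operatorname{sym}$ in (10) for product wires, as (12) did for linear wires. Consequently, every wire with clean inputs satisfies
$$W^a\approx\operatorname{sym}\big(e_{r(a)}\mathcal G(X)^ae_{c(a)^+}^\top\big).\tag{17}$$
This includes product wires. Applying (16) with $r=z$ shows that product wires are clean too.

*Step 5: the block $p$.* By (15), $P^ae_{p_2}\approx0$ unless $a$ has type $(z,p_2)$. For that type the inputs are clean, so $G^a\approx e_z\mathcal G(X)^a$ and $P^ae_{p_2}\approx o_zX^a$. Since $a$ is itself clean,
$$P^{a\top}P^ae_{p_2}\approx e_{p_2}X^{a\top}X^a.$$
Now $p_2$ is quiet, $p_1$ is isolated, and $F^\top e_{p_1}=e_{p_2}$. Together with (9), these facts show that $p_2$ is isolated. Thus $p$ is quiet. All blocks are now quiet, so $P^0\approx0$ and $F\approx A$.

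*Step 6: conclusion.* Since $A^4=0$,
$$Z_t^a\approx\sum_{k=0}^3(A^k)^\top W^a_{t+k}A^k.$$
If (17) holds for $a$, the terms with $k\ge1$ are approximately zero, because $A^\top e_{r(a)}=0$. Hence
$$P_t^a\approx o_{r(a)}\mathcal G(X_{t+1})^ae_{c(a)}^\top.\tag{18}$$
Wires of type $(p,q)$ have clean inputs, so (18) shows that they are clean. Every type used as an input is now clean, and (18) holds for every wire. Together with (8), this proves the lemma. ∎

### Proof of Theorem 1

*Part (a).* We have $m^i=11$ and $n^i=4K$. The dynamics couple only players in the same cell. All matrices $Q^i$ are assembled from one bounded list of signed permutation matrices. The cost bounds follow from the choice of $\theta$.

*Part (b): invertibility.* For team-wise values, the equation $Sv=y$ reads
$$v^\sigma+\theta^{-2}D^\top Z^\sigma D\,\bar v=y^\sigma,\qquad\bar v=\sum_\sigma v^\sigma.$$
Summing over teams gives $(I+\theta^{-2}\sum_\sigma D^\top Z^\sigma D)\bar v=\sum_\sigma y^\sigma$. Thus $\|\bar v\|\le\sqrt K\|y\|$, and then $\|v\|\le CM\|y\|$.

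*Part (b): the fixed point.* Set
$$P^{\sigma*}=\sum_a\sigma_ao_{r(a)}X^{a*}e_{c(a)}^\top.$$
These gains sum to zero, so $F^*=A$. The moment calculations behind (9)–(10) show that $Z^{0*}$ is block diagonal with respect to the eleven state blocks, and that
$$Z^{a*}=\operatorname{sym}(e_{r(a)}X^{a*}e_{c(a)^+}^\top).$$
It follows that $\theta^{-1}D^\top Z^{\sigma*}A=P^{\sigma*}$, so the residual vanishes. All these matrices have norm at most $C$. Lemma 5 with $\eta=0$, proved independently below, shows that $P^*$ is an exact equilibrium.

*Part (b): stability.* The derivative of $\psi$ at $H$ is
$$\Delta\mapsto\tfrac12(\Delta-H\Delta^\top H).$$
This is an orthogonal projection whose range is orthogonal to $H$. The second component of $\Phi$ has zero derivative at $(H,0)$. By Lemma 1, the derivative of $\Phi$ at $(H,0)$ has norm at most $1/8$ with respect to the Frobenius norm.

Let $\mathcal R$ be the Riccati map and $\mathcal L$ its derivative at $Z^*$. Measure tuples by $\max_i\|\cdot\|_F$. On team-wise tuples within distance $\frac14$ of $Z^*$, the map $\mathcal R$ consists of boundedly many sums, products and inverses, all of bounded operator norm. Its first two derivatives are therefore bounded by $C$ there.

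Start the recursion at $Z_{T+1}\in\mathcal V$ near $Z^*$. Lemma 4 applies with $\delta=0$. After a bounded number of steps, $F_t=A$ and the gains follow the circuit exactly. By Lemma 3 and $A^4=0$, the tuple $Z_t$ is then a fixed polynomial in the pairs $(U,V)$ at boundedly many subsequent stages. These pairs evolve by $\Phi$ every $48$ steps. The chain rule gives
$$\|\mathcal L^k|_{\mathcal V}\|\le C\,8^{-k/48}.$$

For an arbitrary tuple $\Delta$, the tuple $\mathcal L\Delta$ is the sum of $(A^\top\Delta^iA)_i$ and a term caused by the change in $P$. The latter belongs to $\mathcal V$, because (1) maps $Z^*$ into $\mathcal V$ for every $P$. Conjugation by $A$ preserves $\mathcal V$, and $A^4=0$. Thus $\mathcal L^4$ maps every tuple into $\mathcal V$. The spectral radius of $\mathcal L$ is therefore at most $8^{-1/48}$, which proves local asymptotic stability.

On team-wise tuples, $\|\mathcal L^4\|\le C$, so $\|\mathcal L^{k_0}\|\le\frac14$ for some $k_0\le C$. By the bound on second derivatives, $\mathcal R^{k_0}$ halves the distance to $Z^*$ on a ball of radius $1/C$. This gives the uniform estimate.

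*Part (c): from regret to residuals.* Minimizing (3) over $v$ and averaging over $x$ shows that player $i$'s regret is at least $\|E_t^i\|_F^2/(2\|S_t^{ii}\|)$. Since $\|S_t^{ii}\|\le CM$, we obtain $|E_t|^2\le CM\varepsilon$.

Let $\tilde Z_t$ and $\tilde E_t$ be the values and residuals of the same profile with zero terminal costs. Then $\tilde Z_t\in\mathcal V$ and $0\preceq\tilde Z_t^i\preceq Z_t^i$. For $T=\infty$ they coincide with $Z_t$ and $E_t$.

For finite $T$, the bounds $Q^i\succeq I/2$ and $Z_t^i\preceq MI$ give
$$F_t^\top Z^i_{t+1}F_t\preceq\big(1-\tfrac1{2M}\big)Z_t^i.$$
Iterating yields $\|Z^i_{t+1}-\tilde Z^i_{t+1}\|\le Me^{-(T-t)/(2M)}$. Each $E_t^i$ has boundedly many rows, so
$$|\tilde E_t|\le M^C\big(\sqrt\varepsilon+e^{-(T-t)/(2M)}\big).\tag{19}$$

*Part (c): counting links.* Put $n=1+\lceil\log_2(1/\varepsilon)\rceil$, and let $\tau\le t\le T-\tau$. With a sufficiently large constant in $\tau$, every stage within $48n+C$ of $t$ exists and has $|\tilde E|\le M^C\sqrt\varepsilon$ by (19).

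Apply Lemma 4 to $\tilde Z$ at these stages. The wire values have operator norm at most $M^C$. On such matrices, any fixed number of iterations of $\mathcal G$ is $M^C$-Lipschitz for $|\cdot|$. The identities of Lemma 3 therefore hold up to $M^C\sqrt\varepsilon$.

On each side, apply Lemma 2 to the pairs at stages $t+1+48(k-n)$, for $0\le k\le2n$. It shows that $U_{t+1}$ is within $M^C\sqrt\varepsilon$ of some $\zeta H$ with $\zeta^2\ge\frac12$. Each team has a nonzero sign on exactly one $(z,z)$ wire. Hence, for every team,
$$|o_z^\top P_t^\sigma e_z-\zeta_\sigma H|\le\beta:=M^C\sqrt\varepsilon,\qquad\zeta_\sigma^2\ge\tfrac12.$$

Each zero entry of $o_z^\top P_t^\sigma e_z$ contributes at least $1/(2N)$ to a squared Frobenius error of at most $N\beta^2$. There are thus at most $2\beta^2N^2$ zero entries per team. A missing link $(i,j)$ forces $K$ such zeros for the team of $i$, and different missing links force different zeros. Summing over the $K$ teams shows that at most $2\beta^2N^2$ links are missing. ∎

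### Proof of Lemma 5

Constants in this proof and the next depend only on $\Lambda$. By (1), $F^{*\top}Z^{1*}F^*\preceq(1-\Lambda^{-2})Z^{1*}$. So $F^*$ is a strict contraction in a norm uniformly equivalent to the Euclidean norm.

For small $\eta$ the same holds for $F=A-BP$, and $\|F^k\|\le C_\Lambda e^{-k/C_\Lambda}$. Summing (1) gives $\|Z^i-Z^{i*}\|\le C_\Lambda\eta$. Hence $Z^i\preceq2\Lambda I$ and, by (2), $\|E^i\|\le C_\Lambda\eta$.

Consider a deviation $u_t^i=-P^ix_t+v_t$ of finite cost. Since $Q^i,R^{ii}\succ0$, both $(x_t)$ and $(v_t)$ are square summable. Telescoping (3) shows that the cost changes by
$$\sum_{t\ge1}\big(-v_t^\top E^ix_t+\tfrac12v_t^\top S^{ii}v_t\big).$$
Write $x_t=F^{t-1}x_1+y_t$. Stability gives $\|y\|_{\ell^2}\le C_\Lambda\|v\|_{\ell^2}$. For small $\eta$, the change in cost is therefore at least
$$-\|v\|_{\ell^2}\Big(\sum_{k\ge0}\|E^iF^kx_1\|^2\Big)^{1/2}+\frac{\|v\|_{\ell^2}^2}{4\Lambda}\;\ge\;-\Lambda\sum_{k\ge0}\|E^iF^kx_1\|^2.$$
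As $E^i$ has at most $\Lambda$ rows, the regret is at most $\Lambda\sum_k\|E^iF^k\|_F^2\le C_\Lambda\eta^2$. ∎

### Proof of Theorem 2

We have $\|P^*\|_F^2\le\Lambda^3N$. For $N\ge4$, at least $N^2/2$ off-diagonal blocks thus have squared Frobenius norm at most $4\Lambda^3/N$. Independently for each such block, delete it with probability $\pi\le\frac12$, and otherwise multiply it by $1/(1-\pi)$. Call the result $P$.

By fixing a position within the blocks, split $P-P^*$ into at most $\Lambda^2$ matrices of size $N\times N$. Each has independent centered entries, with magnitude at most $C_\Lambda/\sqrt N$ and variance at most $C_\Lambda\pi/N$.

We use the following bound [18, Theorem 3.1 and Corollary 3.2]. If the entries of a fixed $N\times N$ matrix are given independent uniform signs, then its expected operator norm is at most an absolute constant times
$$\text{largest row norm}+\text{largest column norm}+\sqrt{\log N}\cdot\text{largest entry magnitude}.$$
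For our matrices, Hoeffding's inequality and a union bound show that the largest squared row or column norm has expectation at most $C_\Lambda(\pi+\sqrt{\log N/N})$. Symmetrizing and applying the cited bound conditionally gives
$$\mathbb E\|P-P^*\|\le C_\Lambda\sqrt\pi$$
for $N$ large in terms of $\pi$.

By Markov's inequality, $\|P-P^*\|\le2C_\Lambda\sqrt\pi$ with probability at least $\frac12$. By Chebyshev's inequality, at least $\pi N^2/4$ blocks are deleted with probability tending to one. Choose an outcome with both properties. Taking $\pi$ to be a sufficiently small multiple of $\varepsilon$ and applying Lemma 5 completes the proof. ∎

### Proof of Proposition 1

We use polynomial approximation of an inverse, as in [7], [19]. Since $A^4=0$, each state depends only on $x_1$ and the previous four controls. As a function of the whole control sequence $\mathbf u\in\ell^2$, the common cost is
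$$\tfrac12\mathbf u^\top\mathbf J\mathbf u+\mathbf u^\top\mathbf Gx_1+\text{a term independent of }\mathbf u.$$
Here $I/2\preceq\mathbf J\preceq CI$ and $\|\mathbf G\|\le C$. Both operators have at most $C$ nonzero entries per row.

The optimal regulator gain $P^*$ is the first block row of $\mathbf J^{-1}\mathbf G$. It has zero residual, and its value matrix is bounded by that of the zero control. So the game is $C$-regular.

Truncate the series $\mathbf J^{-1}=C^{-1}\sum_{k\ge0}(I-\mathbf J/C)^k$ after $n$ terms. The resulting gain is within $Ce^{-n/C}$ of $P^*$ and has at most $C^n$ nonzero entries per row. Take $n$ to be a sufficiently large multiple of $\log(2/\varepsilon)$ and apply Lemma 5. ∎
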